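# A derivative-free proof of strong stationarity for $L^2$-elliptic variational inequalities of the second kind with bounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the optimal control of variational inequalities of the second kind in $L^2$ whose non-smooth term is a weighted $L^1$-norm. For bounded coercive operators and unconstrained controls from a densely embedded Hilbert space, we give a short proof of the strong stationarity theorem of Betz and Yousept, under their assumptions. The proof uses the Lipschitz continuity of the solution operator and four explicit variations. It requires no directional derivative, polyhedricity, duality or regularization. Their directional differentiability theorem is proved separately by a cut-off. In the second part, the operator is the sum of a coercive symmetric multiplication operator and an unbounded skew-adjoint operator. We show by an example that the optimality system stated for this case in their preprint is false in general. Our argument yields a corrected system with weak complementarity conditions, which become pointwise under additional regularity and density assumptions.

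**Key words.** variational inequality of the second kind, strong stationarity, directional differentiability, skew-adjoint operator, Maxwell variational inequality

## 1. Introduction

Optimality conditions for the control of variational inequalities (VIs) are usually obtained in one of two ways. Following Barbu [1], one may smooth the inequality and pass to the limit. Following Mignot [8] and Mignot and Puel [9], one may compute the directional derivative of the solution operator and dualize the resulting primal condition. The latter approach leads to the sharper conditions known as strong stationarity. For VIs of the second kind, it was carried out by De los Reyes and Meyer [6] under structural assumptions on the solution, and in abstract frameworks by Christof [3] and Christof, Meyer, Schweizer and Turek [4]. General differentiability criteria are due to Christof and Wachsmuth [5] and Wachsmuth [15], among others.

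Our first subject is the following problem, studied by Betz and Yousept [2]:

$$\min_{u\in U}\ J(y,u)\quad\text{s.t.}\quad u-By\in\partial\varphi(y)\ \text{ in } H:=L^2(\Omega;\mathbb R^n). \tag{P$_b$}$$

Here $\Omega\subset\mathbb R^3$ is bounded and measurable, and the Hilbert space $U$ is continuously and densely embedded in $H$. The objective $J:H\times U\to\mathbb R$ is Fréchet differentiable. The operator $B:H\to H$ is linear, bounded and coercive, but need not be symmetric. Finally,

$$\varphi(v):=\sum_{i=1}^n\int_\Omega g_i|v_i|\,dx,\qquad 0\le g_i\in L^\infty(\Omega). \tag{1.1}$$

The central result of [2], Theorem 2.12 there, is that local minimizers of (P$_b$) are strongly stationary. Its proof passes through the dual VI, the polyhedricity of its feasible set, the convergence of difference quotients and the computation of a polar cone. The shortest alternative known to us takes the derivative from [15, Theorem 12] and then applies Mignot's dualization, as in [14, Section 6]. This route still has to establish the derivative, identify the VI that it solves, and work with the polar cones.

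We prove the theorem in full without these steps (Theorem 2.3). The point is that the graph of $\partial\varphi$ contains many line segments, along which the state equation can be solved exactly. Four segments through the optimal point give all the sign conditions. Moving along the convex pieces of a complementarity set is the idea of local decomposition in mathematical programming; see [12, 13]. The construction of the adjoint state by density is also standard; see [2, 8, 14]. Our contribution is to apply the two directly to the nonlinear problem, so that the solution operator is never differentiated. For completeness, we also prove the differentiability result [2, Theorem 2.10] and the equivalence with the primal condition (Theorem 2.4 and Corollary 2.5).

Our second subject is the problem

$$\min_{u\in U}\ \tfrac12\|y-y_d\|^2+\tfrac\kappa2\|u\|_U^2\quad\text{s.t.}\quad u-\nu y-Ay\in\partial\varphi(y), \tag{P}$$

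where $\nu$ is a coercive symmetric multiplication operator and $A$ is unbounded and skew-adjoint. In [2, Theorem 3.8], pointwise optimality conditions for (P) are deduced from the bounded case by Yosida approximation. That statement is false as printed, as we show in Proposition 3.3. In its place we prove Theorem 3.2, which needs no approximation. Its conditions on the multiplier are weaker than those stated in [2], while its sign condition on the adjoint state does not appear there. All our references to [2] concern the 2018 preprint.

### 1.1. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H$. We identify $H$ with the scalar space $L^2(X)$, where $X:=\Omega\times\{1,\dots,n\}$. Thus products, absolute values and inequalities of functions are understood componentwise and almost everywhere. We set $v^\pm:=\max(\pm v,0)$ and $\operatorname{sgn}0:=0$.

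By definition, $j\in\partial\varphi(y)$ means that $y$ minimizes $v\mapsto\int_X(g|v|-jv)$. This functional is positively homogeneous and is bounded below only if $|j|\le g$. In that case its integrand is nonnegative, and the minimizers are the functions for which the integrand vanishes. Hence

$$j\in\partial\varphi(y)\iff |j|\le g\ \text{ and }\ jy=g|y|. \tag{1.2}$$

Throughout, $T$ stands for $B$ or for $\nu+A$. In both cases there is $\alpha>0$ with $(Tv,v)\ge\alpha\|v\|^2$ on the domain $\mathcal D(T)$, and the state equation reads

$$Ty+j=u,\qquad j\in\partial\varphi(y). \tag{1.3}$$

We use the following classical fact [7, Chapter I]. If $B$ is linear, bounded and coercive, and $\psi$ is proper, convex and lower semicontinuous, then $u\in By+\partial\psi(y)$ has a unique solution for every $u\in H$. This settles the solvability of (1.3) for $T=B$. The case $T=\nu+A$ is treated in Section 3.

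For two solutions of (1.3), the monotonicity of $\partial\varphi$ gives

$$(T(y_1-y_2),y_1-y_2)\le(u_1-u_2,y_1-y_2). \tag{1.4}$$

Therefore the solution operator $S:H\to H$, $u\mapsto y$, is single-valued and Lipschitz continuous with constant $1/\alpha$.

## 2. Strong stationarity for (P$_b$)

For $u\in H$ with $y=S(u)$ and $j=u-Ty$, we consider the cones introduced in [2]:

$$\begin{aligned}
\mathcal C(u)&:=\{w\in H:\ w\le0\text{ on }\{j=g\},\ \ w\ge0\text{ on }\{j=-g\},\ \ wy=0\},\\
\mathcal Q(u)&:=\{v\in H:\ v=0\text{ on }\{|j|<g\},\ \ vj\ge0\text{ on }\{|j|=g,\ y=0\}\}.
\end{aligned}$$

### 2.1. The optimality system

Let $\bar u\in U$ be a local minimizer of $u\mapsto J(S(u),u)$ on $U$. We set

$$\bar y:=S(\bar u),\qquad \bar j:=\bar u-T\bar y,\qquad q:=\partial_yJ(\bar y,\bar u)\in H,$$

and

$$N:=\{z\in H:\ \bar jz=g|z|\}.$$

By (1.2), $N$ consists of those $z$ for which $\bar j\in\partial\varphi(z)$. It contains $\bar y$, and it is a convex cone because $|\bar j|\le g$. The next two lemmas hold for both choices of $T$.

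**Lemma 2.1.** *There is a unique $p\in H$ such that*

$$(p,h)+\partial_uJ(\bar y,\bar u)h=0\qquad\forall h\in U. \tag{2.1}$$

*It satisfies*

$$(p,h)\le d(h):=\liminf_{t\searrow0}\frac{(q,S(\bar u+th)-\bar y)}{t}\qquad\forall h\in H. \tag{2.2}$$

*Proof.* The function $d$ vanishes at $0$ and is Lipschitz continuous on $H$ with constant $\|q\|/\alpha$. Let $h\in U$. Since $\|S(\bar u+th)-\bar y\|=O(t)$, local optimality and the differentiability of $J$ give

$$0\le(q,S(\bar u+th)-\bar y)+t\,\partial_uJ(\bar y,\bar u)h+o(t).$$

Consequently,

$$-\partial_uJ(\bar y,\bar u)h\le d(h)\le\alpha^{-1}\|q\|\,\|h\|\qquad\forall h\in U. \tag{2.3}$$

Applying this to $\pm h$, we see that $-\partial_uJ(\bar y,\bar u)$ is bounded in the norm of $H$. As $U$ is dense, this functional is represented by a unique $p\in H$. Now (2.2) holds on $U$ by (2.3), and on $H$ by continuity. ∎

**Lemma 2.2.** *It holds that $p\in\mathcal Q(\bar u)$ and*

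$$(p,Tv)\le(q,v)\qquad\text{for all }v\in\mathcal D(T)\text{ with }\bar y+v\in N. \tag{2.4}$$

*Proof.* We first vary $\bar j$ and keep $\bar y$ fixed. Let $k:=g\operatorname{sgn}p$ on $\{\bar y=0\}$ and $k:=\bar j$ elsewhere. By (1.2), $k$ lies in the convex set $\partial\varphi(\bar y)$. Hence $S(\bar u+t(k-\bar j))=\bar y$ for $t\in[0,1]$, and (2.2) yields

$$0\ge(p,k-\bar j)=\int_{\{\bar y=0\}}\big(g|p|-\bar jp\big).$$

The integrand is nonnegative, so $\bar jp=g|p|\ge0$ on $\{\bar y=0\}$. By (1.2), this set contains $\{|\bar j|<g\}$, where the identity forces $p=0$. Thus $p\in\mathcal Q(\bar u)$.

Next we vary $\bar y$ and keep $\bar j$ fixed. For $v$ as in (2.4) and $t\in[0,1]$, convexity gives $\bar y+tv\in N$. Hence $S(\bar u+tTv)=\bar y+tv$, and (2.4) is (2.2) with $h=Tv$. ∎

**Theorem 2.3.** *Let $\bar u$ be a local minimizer of* (P$_b$) *with state $\bar y$. Then there are unique $p,\mu\in H$ such that*

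$$\begin{aligned}
&\bar u-B\bar y\in\partial\varphi(\bar y),\\
&\partial_yJ(\bar y,\bar u)-B^*p+\mu=0,\\
&\mu\in\mathcal C(\bar u),\qquad p\in\mathcal Q(\bar u),\\
&p+\partial_uJ(\bar y,\bar u)=0\quad\text{in }U^*,
\end{aligned} \tag{2.5}$$

*where the last line means* (2.1).

*Proof.* The last line determines $p$ by Lemma 2.1, and the second determines $\mu=B^*p-q$. By Lemma 2.2, we have $p\in\mathcal Q(\bar u)$ and

$$(\mu,v)\le0\qquad\text{whenever }\bar y+v\in N. \tag{2.6}$$

We insert

$$v=|\bar y|\operatorname{sgn}\mu,\qquad v=\mu^+\,1_{\{\bar j=g\}},\qquad v=-\mu^-\,1_{\{\bar j=-g\}}.$$

The first choice is admissible because $\bar y+v$ equals $0$, $\bar y$ or $2\bar y$ at each point. The other two are admissible because they belong to $N$. We obtain

$$\int_X|\mu\bar y|\le0,\qquad\int_{\{\bar j=g\}}(\mu^+)^2\le0,\qquad\int_{\{\bar j=-g\}}(\mu^-)^2\le0.$$

These three inequalities say that $\mu\in\mathcal C(\bar u)$. ∎

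### 2.2. Directional differentiability

The proof of Theorem 2.3 is complete at this point. In this subsection, $T=B$, and we recover the two statements that accompany the theorem in [2].

The cones $\mathcal Q(u)$ and $\mathcal C(u)$ are given by pointwise constraints $v(x)\in Q_x$ and $w(x)\in C_x$. In view of (1.2), there are four cases:

| Case at $x\in X$ | $Q_x$ | $C_x$ |
|---|---|---|
| $-g<j<g$ (hence $y=0$) | $\{0\}$ | $\mathbb R$ |
| $j=g>0$, $y=0$ | $[0,\infty)$ | $(-\infty,0]$ |
| $j=-g<0$, $y=0$ | $(-\infty,0]$ | $[0,\infty)$ |
| $y\ne0$ or $g=0$ | $\mathbb R$ | $\{0\}$ |

In particular,

$$vw\le0\qquad\text{for all }v\in\mathcal Q(u),\ w\in\mathcal C(u). \tag{2.7}$$

**Theorem 2.4.** *Let $T=B$ and $u,h\in H$. As $t\searrow0$, the quotient $(S(u+th)-S(u))/t$ converges strongly in $H$ to the unique solution $\eta=:S'(u;h)$ of*

$$\eta\in\mathcal Q(u),\qquad(B\eta-h,v-\eta)\ge0\quad\forall v\in\mathcal Q(u). \tag{2.8}$$

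*Moreover, $\zeta:=h-B\eta\in\mathcal C(u)$.*

*Proof.* Since $\mathcal Q(u)$ is a closed convex cone, (2.8) has a unique solution $\eta$. Testing with $v=\eta+\zeta\,1_{\{x:\,\zeta(x)\in Q_x\}}$ shows that $\zeta(x)=0$ wherever $\zeta(x)\in Q_x$. As $Q_x\cup C_x=\mathbb R$, it follows that $\zeta\in\mathcal C(u)$. Testing with $v=0$ gives $(\zeta,\eta)\ge0$, so $\zeta\eta=0$ by (2.7).

We claim that, at almost every $x$, the pair $(y+t\eta,\,j+t\zeta)$ satisfies the pointwise relations in (1.2) for all sufficiently small $t>0$, depending on $x$.

- In the first case of the table, $y=\eta=0$, and $|j|<g$ persists for small $t$.
- In the second case, the pair is either $(t\eta,g)$ with $\eta\ge0$, or $(0,g+t\zeta)$ with $\zeta\le0<g$. The third case is symmetric.
- In the fourth case, $\zeta=0$, and either $g=0$ or $y+t\eta$ keeps the sign of $y$ for small $t$.

This proves the claim. Let $\chi_t$ be the indicator function of the set on which the pair satisfies these relations. Then $\chi_t\to1$ a.e., and $j+t\chi_t\zeta\in\partial\varphi(y+t\chi_t\eta)$. Therefore

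$$S(u+th_t)=y+t\chi_t\eta,\qquad\text{where } h_t:=B(\chi_t\eta)+\chi_t\zeta.$$

By dominated convergence, $\chi_t\eta\to\eta$ and $h_t\to h$ in $H$. We conclude that

$$\Big\|\frac{S(u+th)-y}{t}-\eta\Big\|\le\frac1\alpha\|h-h_t\|+\|\chi_t\eta-\eta\|\to0.\qquad∎$$

**Corollary 2.5.** *Let $T=B$, let $\bar u\in U$ be arbitrary, and set $\bar y=S(\bar u)$. Then* (2.5) *has a solution $p,\mu\in H$ if and only if*

$$\partial_yJ(\bar y,\bar u)S'(\bar u;h)+\partial_uJ(\bar y,\bar u)h\ge0\qquad\forall h\in U. \tag{2.9}$$

*Proof.* In Section 2.1, optimality was used only to obtain the first inequality in (2.3), which is (2.9). Conversely, assume (2.5), and let $\eta,\zeta$ be as in Theorem 2.4 with $u=\bar u$. The left-hand side of (2.9) equals

$$(B^*p-\mu,\eta)-(p,B\eta+\zeta)=-(\mu,\eta)-(p,\zeta),$$

which is nonnegative by (2.7). ∎

**Remark 2.6.** The two kinds of variation in Lemma 2.2 are exact counterparts of the directions $h\in\mathcal Q(\bar u)^\circ$ and $h\in B\mathcal Q(\bar u)$ that are inserted into the linearized problem in [2]. The proof of Theorem 2.4 follows the scheme of [15, Theorem 12]: solve the linearized problem, construct an exact solution for nearby data, and use Lipschitz stability. We have only replaced the resolvent used there by the cut-off $\chi_t$.

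## 3. Optimality system for (P)

We keep the assumptions on $\Omega$, $U$ and $g$ and add the following.

**Assumption 3.1.**

1. *$\nu\in L^\infty(\Omega;\mathbb R^{n\times n}_{sym})$ satisfies $\xi^T\nu(x)\xi\ge\alpha|\xi|^2$ for a.e. $x$ and all $\xi\in\mathbb R^n$, with some $\alpha>0$.*
2. *$A:\mathcal D(A)\subset H\to H$ is densely defined and skew-adjoint. Its domain carries the graph norm.*
3. *$y_d\in H$ and $\kappa>0$.*

In [2], it is required in addition that $\Omega$ is a Lipschitz domain, that $U\subset\mathcal D(A)$, and that $U$ embeds compactly in $H$.

From now on, $T=\nu+A$. The skew-adjoint operator $A$ is maximal monotone. So is $\nu-\alpha I+\partial\varphi$, which is the subdifferential of a continuous convex function on $H$. The sum $M$ of two maximal monotone operators is maximal monotone if one of them is defined everywhere [11], and then $\alpha I+M$ is surjective [10]. Hence (1.3) is solvable for every $u\in H$.

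According to [2, Theorem 3.8], every local minimizer of (P) admits $p\in U$ and $\mu\in H$ with

$$\bar y-y_d-\nu p-A^*p+\mu=0, \tag{3.1a}$$

$$p+\kappa\bar u=0, \tag{3.1b}$$

$$\mu\bar y=0,\qquad\mu p\le0\quad\text{a.e. in }X. \tag{3.1c}$$

Equation (3.1b) may be read literally, or in $U^*$ as in (2.1). We first state what can be proved, and then show that (3.1) fails under both readings.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\bar u$ be a local minimizer of* (P) *with state $\bar y$. Then there are unique $p\in H$ and $\mu\in\mathcal D(A)^*$ such that*

$$\langle\mu,v\rangle=(p,\nu v+Av)-(\bar y-y_d,v)\qquad\forall v\in\mathcal D(A), \tag{3.2a}$$

$$(p,h)+\kappa(\bar u,h)_U=0\qquad\forall h\in U, \tag{3.2b}$$

$$p\in\mathcal Q(\bar u), \tag{3.2c}$$

$$\langle\mu,v\rangle\le0\qquad\forall v\in\mathcal D(A)\text{ with }\bar y+v\in N, \tag{3.2d}$$

$$(\nu p,p)\le(\bar y-y_d,p). \tag{3.2e}$$

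*Furthermore:*

(i) *$\langle\mu,\theta\bar y\rangle=0$ for every $\theta\in L^\infty(X)$ with $\theta\bar y\in\mathcal D(A)$.*

(ii) *If $p\in\mathcal D(A)$, then $\mu\in H$, equation* (3.1a) *holds, and $(\mu,p)\le0$.*

(iii) *If $p\in\mathcal D(A)$ and $N\cap\mathcal D(A)$ is dense in $N$ for the norm of $H$, then $\mu\in\mathcal C(\bar u)$, and* (3.1c) *holds.*

*Proof.* Here $q=\bar y-y_d$. Lemmas 2.1 and 2.2 give (3.2a)–(3.2d) and uniqueness.

To prove (3.2e), put $h:=2\nu p-q$ and $\eta_t:=(S(\bar u+th)-\bar y)/t$. Since $(A\eta_t,\eta_t)=0$, inequality (1.4) gives $(\nu\eta_t,\eta_t)\le(h,\eta_t)$. Completing the square, we find

$$(q,\eta_t)=2(\nu p,\eta_t)-(h,\eta_t)\le2(\nu p,\eta_t)-(\nu\eta_t,\eta_t)\le(\nu p,p).$$

Now (2.2) yields $2(\nu p,p)-(q,p)\le(\nu p,p)$, which is (3.2e).

For (i), scale $\theta$ so that $|\theta|\le1$ and take $v=\pm\theta\bar y$ in (3.2d). In (ii), we have $\mu=\nu p+A^*p-q$, and so $(\mu,p)=(\nu p,p)-(q,p)\le0$. In (iii), density extends (3.2d) to (2.6). This gives $\mu\in\mathcal C(\bar u)$ as in the proof of Theorem 2.3, and (3.1c) follows from (3.2c) and (2.7). ∎

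The density assumption in (iii) cannot be dropped, even when $p\in U$.

**Proposition 3.3.** *There are data satisfying all assumptions of* [2, Theorem 3.8] *and a global minimizer $\bar u$ of* (P) *with the following properties. Both readings of* (3.1b) *give the same $p\in U$, and the multiplier $\mu\in H$ determined by* (3.1a) *violates both conditions in* (3.1c).

*Proof.* *Step 1: The data.* Let $\Omega=(0,1)^3$, $n=2$, $\nu=I$, $\kappa=1$ and $g=(1,0)$. Put $\Gamma:=\{0\}\times(0,1)^2$ and

$$m(x):=\operatorname{sgn}(x_1-\tfrac12),\qquad\mu:=\tfrac12(-1,m),$$

$$V:=\Big\{v\in H^1(\Omega;\mathbb R^2):\ 2(\mu,v)=-\int_\Gamma v_1\,ds\Big\}.$$

The space $V$ is closed in $H^1$ and contains the constants. It is dense in $H$, being the kernel of a linear functional on $H^1$ that is unbounded in the norm of $H$. It is also compactly embedded in $H$.

By the spectral theorem, there are an orthonormal basis $(\phi_k)_{k\ge1}\subset V$ of $H$ and numbers $1\le\lambda_1\le\lambda_2\le\dots\to\infty$ with $(\phi_k,v)_{H^1}=\lambda_k^2(\phi_k,v)$ for all $v\in V$. We may take $\phi_1=(1,0)$ and $\phi_2=(0,1)$, with $\lambda_1=\lambda_2=1$. Define $A$, on its maximal domain, by

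$$A\phi_{2k-1}:=2\lambda_{2k}\phi_{2k},\qquad A\phi_{2k}:=-2\lambda_{2k}\phi_{2k-1}.$$

This operator is unbounded and skew-adjoint. Moreover, $\mathcal D(A)\subset V$ and $\|v\|_{H^1}\le\frac12\|Av\|$.

Let $U:=\mathcal D(A)$ with $(u,h)_U:=\frac14(Au,Ah)$. This Hilbert space embeds densely and compactly in $H$. It satisfies $\|h\|\le\|h\|_U$, and $(c,h)_U=(c,h)$ for constant $c$. We set

$$\bar y:=(0,1),\qquad\bar j:=(1,0),\qquad\bar u:=\bar y+A\bar y+\bar j=(-1,1),\qquad p:=-\bar u,$$

and define $y_d$ by (3.1a). Then $\bar y=S(\bar u)$ by (1.2). Since $\bar u$ is constant, (3.1b) holds in both readings. However, $\mu_2\bar y_2=m/2\neq0$ a.e., and $\mu_2p_2=-m/2>0$ on half of $\Omega$.

*Step 2: Optimality of $\bar u$.* Let $h\in U$, and let $(\bar y+v,\bar j+w)$ solve (1.3) for $u=\bar u+h$. Then $h=v+Av+w$, and (1.2) gives $w_2=0$ and $-2\le w_1\le0$. By (3.1a) and (3.1b), the objective changes by

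$$(\bar y-y_d,v)-(p,h)+\tfrac12\|v\|^2+\tfrac12\|h\|_U^2=E-(\mu,v),$$

where

$$E:=\|w_1\|_{L^1(\Omega)}+\tfrac12\|v\|^2+\tfrac12\|h\|_U^2.$$

As $\|w\|^2\le2\|w_1\|_{L^1(\Omega)}$, we have $\|h\|^2+\|v\|^2+\|w\|^2\le2E$. Hence

$$\|v\|_{H^1}\le\tfrac12\|h-v-w\|\le\sqrt{3E/2}.$$

On $Z:=\{v_1<0\}$, the first component of the state is negative. Thus $w_1=-2$ on $Z$, and $2|Z|\le E$. Using $v\in V$ and the trace inequality $\int_\Gamma|f|\,ds\le\int_\Omega(|f|+|\partial_1f|)\,dx$ with $f=v_1^-$, we arrive at

$$2(\mu,v)\le\int_\Gamma v_1^-\,ds\le\int_Z\big(|v_1|+|\partial_1v_1|\big)\,dx\le\sqrt{2|Z|}\,\|v\|_{H^1}\le\sqrt{3/2}\,E.$$

Therefore $E-(\mu,v)\ge0$, and $\bar u$ is a global minimizer. ∎

**Remark 3.4.** The gap in [2] lies in (3.22) of that paper. The adjoint states of the approximating problems represent the negative control derivative in the scalar product of $H$, as in (2.1). The limit passage treats them as representatives in the scalar product of $U$. Convergence of the controls in $U$ gives convergence of these adjoint states in $U^*$, but not in $U$.

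## 4. Application to the Bean critical-state model

Let $\Omega$ be a bounded Lipschitz domain and $n=6$. The time-discrete Bean model of [2, Section 4] is problem (P) with $y=(\mathbf e,\mathbf h)$, $y_d=(\mathbf e_d,\mathbf h_d)$, $g=(j_c,j_c,j_c,0,0,0)$, a block diagonal $\nu=\operatorname{diag}(\nu_e,\nu_h)$, and the skew-adjoint Maxwell operator

$$A(\mathbf e,\mathbf h)=(-\operatorname{curl}\mathbf h,\operatorname{curl}\mathbf e),\qquad\mathcal D(A)=H_0(\operatorname{curl})\times H(\operatorname{curl}).$$

**Corollary 4.1.** *Under Assumption 3.1, every local minimizer of this problem satisfies* (3.2). *The adjoint state $p=(p_e,p_h)$ and the multiplier fulfil*

$$p_e\in H_0(\operatorname{curl}),\qquad\nu_hp_h-\operatorname{curl}p_e=\bar{\mathbf h}-\mathbf h_d,$$

*and $\langle\mu,(\theta\bar{\mathbf e},0)\rangle=0$ for every Lipschitz function $\theta:\bar\Omega\to\mathbb R$.*

*Proof.* The last three components of $g$ vanish, so $v=\pm(0,w)$ is admissible in (3.2d) for every $w\in H(\operatorname{curl})$. By (3.2a), this gives

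$$(p_e,\operatorname{curl}w)=(\nu_hp_h-\bar{\mathbf h}+\mathbf h_d,w)\qquad\forall w\in H(\operatorname{curl}).$$

The first two assertions follow because the adjoint of $\operatorname{curl}$ on $H(\operatorname{curl})$ is $\operatorname{curl}$ on $H_0(\operatorname{curl})$. The last one follows from Theorem 3.2(i), since $\theta\bar{\mathbf e}\in H_0(\operatorname{curl})$. ∎

**Remark 4.2.** The operator in Proposition 3.3 is not the Maxwell operator. For the Bean model, we establish the componentwise conditions (3.1c) only under the assumptions of Theorem 3.2(iii).
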